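\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bT}{\mathbb{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}

\title{\LARGE \bf The Exact Price of Sampling in Mixed Regular and Impulsive LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much performance can be lost when a linear time-invariant plant is actuated by held values and impulses at a mean rate $1/T$. The plant is controllable, the state cost is observable, and the sampling instants are designed offline for the plant. Impulses are weighted by $R/T$, where $R$ is the input weight of the continuous-time LQR problem. Let $P$ be the Riccati matrix of that problem, let $\beta=\tr(R^{-1}B^\top PB)$, and let $\Gamma>1$ solve $\log\Gamma+1/\Gamma-1=\beta T$. For any $\gamma>\Gamma$, we construct a periodic, generally nonuniform, sampling pattern on which every continuous-time input can be causally replaced by impulses at no more than $\gamma$ times its cost. The dimension and the natural frequencies of the plant enter only through $\beta$, and one pattern serves LQR, preview LQR and state-feedback H$_\infty$ control. We then prove that no factor below $\Gamma$ can be guaranteed over all plants, initial times and initial states, even with a single input. With held inputs alone, or with uniform sampling, no finite bound in terms of $\beta T$ exists.
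\end{abstract}

\section{Introduction}

A zero-order hold has little effect on modes that oscillate many times between two samples, whereas an impulse acts equally at all frequencies. Daafouz, Loh\'eac and Postoyan \cite{DLP} combine the two in mixed regular and impulsive (MRI) sampled-data control. They show that impulses remove some pathological sampling periods, solve the LQR problem with and without preview, and report large gains in simulation. They also give an oscillator for which a pathological period survives. Two questions follow. Can impulses guarantee, for every plant, a cost comparable to the continuous-time optimum? If so, which property of the plant dictates the sampling rate?

Existing results address parts of these questions. Pathological periods \cite[Chapter~3]{CF} can be avoided by nonuniform sampling \cite{Kreisselmeier}, which also helps in filtering with erasures \cite{ParkSahai}. These results concern controllability or boundedness, and do not compare costs. For held inputs, convergence to the continuous-time solution as the partition is refined is proved in \cite{BourdinTrelat}, and the allocation of the instants is studied in \cite{Bini}. Uniform sampling is optimal when only the measurements are sampled and the input waveform is free \cite{Mirkin,Antunes}, but here it is the actuator that is constrained. The closest guarantees come from spectral sparsification \cite{BSS}. It is used in \cite{Siami} to schedule the actuators of a discrete-time system while approximating its finite-horizon controllability Gramian. Its online version \cite{CMP} approximates the Gram matrix of a stream of vectors with a number of reweighted samples that is optimal up to a constant factor.

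In this paper, we answer both questions with an exact formula. The relevant rate is the number $\beta$ that measures the total displacement of the poles under the continuous-time LQR feedback. For controllable plants with an observable state cost, and with impulses weighted by $R/T$, a cost within a factor $\gamma>1$ of the continuous-time optimum is achievable whenever the mean sampling rate satisfies
\begin{equation}\label{eq:rate}
\frac1T>\frac{\beta}{\log\gamma+1/\gamma-1}.
\end{equation}
The guarantee holds simultaneously for all initial times, initial states and previewed disturbances. The rate in (\ref{eq:rate}) may lie arbitrarily far below the Nyquist rate of the plant. Conversely, at any rate below the right-hand side, some single-input plant with no larger $\beta$ defeats every offline sampling sequence. We also show that both impulses and nonuniform sampling are needed for a bound of this kind.

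The design uses two ideas from sparsification: a barrier that keeps a matrix positive definite \cite{BSS}, and a determinant that counts samples \cite{CMP}. We apply them to a Riccati flow, with a linear correction that accounts for the state cost. The harder part is the converse. The sampling instants are chosen after the plant, and time invariance prevents us from presenting the designer with independent random vectors. We build a plant from banks of unstable modes on separated time scales, each of which partly cancels the samples of the previous ones.

Section~\ref{sec:problem} defines the price of sampling and states the main theorem. The design is given in Section~\ref{sec:design} and the lower bounds in Section~\ref{sec:limits}. Examples and concluding comments occupy Sections~\ref{sec:examples} and~\ref{sec:conclusion}. The appendix proves the cancellation lemma on which the converse rests.\\

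\noindent\textbf{Notation.} We write $I$ for the identity matrix, $\preceq$ for the semidefinite order, $|\cdot|$ for the Euclidean norm and $\#$ for cardinality. When an initial time $\tau$ is given, $\|\cdot\|$ is the norm of $L^2(\tau,\infty)$ and $\|F\|_{H^1}^2=\|F\|^2+\|\dot F\|^2$. The upper and lower densities of a subset of $[0,\infty)$ are the upper and lower limits, as $t\to\infty$, of the fraction of $[0,t]$ that it occupies.

\section{Problem statement}\label{sec:problem}

The system under study is
\begin{equation}\label{eq:system}
\dot x=Ax+Bu+w,\qquad x(\tau^-)=x_0,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and initial time $\tau\geq0$. The disturbance $w$ is the sum of an $L^2$ function and finitely many Dirac impulses. By a \emph{plant} we mean a tuple $(A,B,Q,R)$ with $Q\succeq0$, $R\succ0$, $(A,B)$ controllable and $(Q,A)$ observable.

The benchmark $J^\star(\tau,x_0,w)$ is the infimum of $\int_\tau^\infty(x^\top Qx+u^\top Ru)\,dt$ over $u\in L^2$, with $w$ known in advance. In particular, $J^\star(\tau,x_0,0)=x_0^\top Px_0$, where $P\succ0$ is the stabilizing solution of
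$$A^\top P+PA+Q-PBR^{-1}B^\top P=0.$$
We define
\begin{equation}\label{eq:beta}
\beta:=\tr(R^{-1}B^\top PB)=\tr A-\tr(A-BR^{-1}B^\top P).
\end{equation}

A \emph{sampling sequence} $\cT=\{t_k\}$ is a strictly increasing, unbounded sequence in $[0,\infty)$. Given $T>0$, we write $\cT\in\bT_T$ when $\limsup_{t\to\infty}\#(\cT\cap[0,t])/t\leq1/T$. An \emph{MRI input} is a sum $u=u_c+u_i$. The regular part $u_c$ is constant on each of the intervals into which $\cT$ divides $[\tau,\infty)$, and $u_i$ consists of an impulse of area $u_{i_k}\in\R^m$ at each $t_k\geq\tau$. As in \cite{DLP}, its cost is
\begin{equation}\label{eq:cost}
\int_\tau^\infty\big(x^\top Qx+u_c^\top R_cu_c\big)dt+\sum_{t_k\geq\tau}u_{i_k}^\top R_iu_{i_k}.
\end{equation}
We take
$$R_i=R/T,\qquad R_c=r_cR,$$
where $r_c>0$ is arbitrary but fixed. Thus an impulse costs as much as the same dose delivered at a constant rate over a time $T$ costs in the benchmark. The infimum of (\ref{eq:cost}) is denoted by $J^\star_\cT(\tau,x_0,w)$.

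\begin{defi}
The \emph{price} $\pr(\cT)$ is the infimum of the numbers $\gamma>0$ such that $J^\star_\cT(\tau,x_0,w)\leq\gamma J^\star(\tau,x_0,w)$ for all $(\tau,x_0,w)$. The number $\pr_0(\cT)\leq\pr(\cT)$ is defined likewise with $w=0$. \hfill$\Box$
\end{defi}

The function $h(\gamma):=\log\gamma+1/\gamma-1$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$. Its inverse $\Gamma$ satisfies $e^b\leq\Gamma(b)\leq e^{b+1}$, and $\Gamma(b)=1+\sqrt{2b}+O(b)$ as $b\to0$.

\begin{thm}\label{thm:main}
For any $T,b,r_c>0$,
$$\sup_{\beta T\leq b}\ \inf_{\cT\in\bT_T}\pr(\cT)=\sup_{\beta T\leq b}\ \inf_{\cT\in\bT_T}\pr_0(\cT)=\Gamma(b),$$
where the suprema run over plants of all dimensions. They are unchanged when restricted to $m=1$. \hfill$\Box$
\end{thm}

The upper bound follows from Theorem~\ref{thm:emulation} and the lower bound from Theorem~\ref{thm:converse}.

\begin{rem}
The equation $\lambda-\log\lambda-1=b$, solved by $\lambda=1/\Gamma(b)$, also describes the spectral edges of exponentially weighted random covariance matrices \cite{BP}. The proofs below do not use this fact. \hfill$\Box$
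\end{rem}

\section{Design of the sampling instants}\label{sec:design}

In the proofs of this section, we choose input and state coordinates in which $R=I$ and $P=I$. Then
\begin{equation}\label{eq:normal}
A+A^\top+Q=BB^\top,\qquad\beta=\tr(B^\top B)=2\tr A+\tr Q.
\end{equation}

\subsection{A potential function}

Let $c\in(0,1)$. We consider a matrix $W\succ0$ that evolves in a backward time $s$ by flows and jumps,
\begin{equation}\label{eq:W}
\frac{dW}{ds}=A^\top W+WA+\frac{Q}{1-c}+cWBB^\top W,\qquad W^+=(W^{-1}+TBB^\top)^{-1},
\end{equation}
and we set $\varphi(W):=\tr(B^\top WB)$. The next lemma will be used to count the jumps.

\begin{lem}\label{lem:potential}
There exist $\beta_0\in[0,\beta]$ and a function $\Psi$ of $W\succ0$, bounded from below, such that along the flow and at the jumps of (\ref{eq:W}), respectively,
$$\frac{d\Psi}{ds}\leq\beta+c\varphi(W)-\frac{\beta_0}{1-c},\qquad
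\Psi(W^+)-\Psi(W)\leq\frac{T\beta_0}{1-c}-\log\big(1+T\varphi(W)\big).$$
\hfill$\Box$
\end{lem}

\begin{proof}
By (\ref{eq:normal}), the Hurwitz matrix $A_\star:=A-BB^\top$ equals $-A^\top-Q$. Let $\Lambda$ solve $A_\star\Lambda+\Lambda A_\star^\top+Q=0$. Observability of $(Q,A)$ makes $(A_\star,Q)$ controllable, so $\Lambda\succ0$. The matrix $I-\Lambda$ solves the same equation with $BB^\top$ in place of $Q$, so $\Lambda\preceq I$. Define
$$\beta_0:=\tr(B^\top\Lambda B),\qquad Y:=\frac{W^{-1}}{1-c},\qquad\Psi:=\tr(\Lambda Y)-\log\det Y.$$
Then $0\leq\beta_0\leq\beta$, and $\Psi$ is bounded from below because $\Lambda\succ0$. With $D:=Y-I$, the flow reads
$$\frac{dY}{ds}=-AY-YA^\top-YQY-\frac{c}{1-c}BB^\top=A_\star^\top D+DA_\star-DQD-\frac{BB^\top}{1-c}.$$
These two expressions give, in turn,
\begin{align*}
\frac{d}{ds}\log\det Y&=-\beta-\tr(QD)-c\varphi(W),\\
\frac{d}{ds}\tr(\Lambda Y)&=-\tr(QD)-\tr(\Lambda DQD)-\frac{\beta_0}{1-c}.
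\end{align*}
The terms $\tr(QD)$ cancel in the difference, and $\tr(\Lambda DQD)\geq0$. This proves the first inequality. A jump adds $TBB^\top/(1-c)$ to $Y$. It therefore increases $\tr(\Lambda Y)$ by $T\beta_0/(1-c)$, and $\log\det Y$ by $\log\det(I+TB^\top WB)\geq\log(1+T\varphi(W))$.
\end{proof}

\subsection{Replacing a continuous-time input by impulses}

The sampling instants are obtained by letting $W$ jump whenever $\varphi(W)$ reaches a threshold.

\begin{thm}\label{thm:emulation}
Consider a plant, $T>0$ and $\gamma>\Gamma(\beta T)$. There exist an integer $N$, a sampling sequence with $t_{k+N}=t_k+NT$, and $N$-periodic gains $K_k$ with the following property. Given $(\tau,x_0,w)$, let $\bar x$ be the solution to (\ref{eq:system}) under any locally square integrable input $\bar u$. Let $x$ be the solution under $u_c=0$ and $u_{i_k}=K_k\,(x-\bar x)(t_k^-)$. Then, for every $t>\tau$,
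\begin{equation}\label{eq:emulation}
\int_\tau^tx^\top Qx+\sum_{\tau\leq t_k<t}u_{i_k}^\top R_iu_{i_k}\leq\gamma\int_\tau^t\big(\bar x^\top Q\bar x+\bar u^\top R\bar u\big).
\end{equation}
\hfill$\Box$
\end{thm}

\begin{proof}
Let $c:=1/\gamma$, $\theta:=(\gamma-1)/T$ and $\Delta:=h(\gamma)-\beta T>0$.

\emph{Step 1: the threshold rule.} Starting from any $W\succ0$ with $\varphi(W)<\theta$, let $W$ flow while $\varphi(W)<\theta$ and jump when $\varphi(W)=\theta$. A jump replaces $\Phi:=B^\top WB$ by $\Phi(I+T\Phi)^{-1}$, so it strictly decreases $\varphi$. The flow preserves positive definiteness. It cannot blow up, since $WBB^\top W\preceq\theta W$.

Put $\chi:=\log\gamma-T\beta_0/(1-c)$. The inequality $\log\gamma\leq\gamma-1$ gives $T\beta_0<h(\gamma)\leq(1-c)\log\gamma$, so $\chi>0$. By Lemma~\ref{lem:potential}, each jump lowers $\Psi$ by at least $\chi$, while $d\Psi/ds\leq(\chi-\Delta)/T$ between jumps. As $\Psi$ is bounded from below,
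\begin{equation}\label{eq:count}
\#\{\text{jumps in }[0,s]\}\leq\Big(1-\frac\Delta\chi\Big)\frac sT+C,
\end{equation}
where $C$ depends on the initial matrix. In particular, the solution exists for all $s\geq0$.

\emph{Step 2: closing the period.} Suppose that $(jT,(j+1)T]$ contains no jump. Then $W(jT+s)\succeq e^{A^\top s}W(jT^+)e^{As}$ for $0<s\leq T$, and hence
$$\tr\Big(W(jT^+)\int_0^Te^{As}BB^\top e^{A^\top s}ds\Big)\leq\theta T.$$
Controllability bounds $W(jT^+)$. Gronwall's lemma then gives $W((j+1)T)\preceq MI$, with $M$ independent of $j$ and of the initial matrix.

Now start from $W(0)=MI$ and force $\ell>m/(\gamma-1)$ jumps at times $\varepsilon,2\varepsilon,\dots,\ell\varepsilon$. As $\varepsilon\to0$, they turn $\Phi$ into $\Phi(I+\ell T\Phi)^{-1}\preceq I/(\ell T)$. Thus $\varphi<\theta$ after these jumps if $\varepsilon$ is small, and from then on we apply the threshold rule. By (\ref{eq:count}), there are arbitrarily large $N$ such that $((N-1)T,NT]$ contains no jump and $[0,NT]$ contains at most $N$ jumps. For such an $N$, $W(NT)\preceq W(0)$.

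Define $\cW(t):=W(NT-t)$ on $(0,NT)$ and extend it periodically. The reversed jump times are the sampling instants. We add idle instants, with $K_k=0$, to have exactly $N$ per period. At a non-idle instant, $\cW(t_k^-)^{-1}=\cW(t_k^+)^{-1}+TBB^\top$. At the multiples of $NT$, $\cW(t^+)\preceq\cW(t^-)$.

\emph{Step 3: dissipation.} Let $e:=x-\bar x$ and $V:=e^\top\cW e$. Between impulses $\dot e=Ae-B\bar u$, so that, wherever $\cW$ is continuous,
$$\dot V=-\frac{e^\top Qe}{1-c}-c|B^\top\cW e|^2-2\bar u^\top B^\top\cW e\leq-\frac{e^\top Qe}{1-c}+\gamma|\bar u|^2.$$
Convexity gives $x^\top Qx\leq\gamma\bar x^\top Q\bar x+e^\top Qe/(1-c)$. Therefore
\begin{equation}\label{eq:dissipation}
\dot V+x^\top Qx\leq\gamma\big(\bar x^\top Q\bar x+|\bar u|^2\big).
\end{equation}
At a non-idle instant, the matrix inversion lemma yields
\begin{equation}\label{eq:jump}
\min_v\big\{|v|^2/T+(e+Bv)^\top\cW(t_k^+)(e+Bv)\big\}=e^\top\cW(t_k^-)e.
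\end{equation}
The minimizer is $v=K_ke$ with $K_k:=-(R_i+B^\top\cW(t_k^+)B)^{-1}B^\top\cW(t_k^+)$. Finally, $V$ does not increase at the multiples of $NT$, is initially zero, and is nonnegative. Integrating (\ref{eq:dissipation}) and summing (\ref{eq:jump}) gives (\ref{eq:emulation}).
\end{proof}

\subsection{Preview, LQR and H$_\infty$ control}

Minimizing (\ref{eq:emulation}) over $\bar u$ gives $\pr(\cT)\leq\gamma$. Moreover, $u_{i_k}$ depends only on the values of $\bar u$ before $t_k$. A continuous-time controller with a given preview horizon is thus converted into an impulsive controller with the same horizon. Without preview, samples of the state suffice, as we show next.

\begin{cor}\label{cor:feedback}
Take the sampling sequence of Theorem~\ref{thm:emulation}. Suppose that a matrix $\widetilde B$, a number $g>0$ and $P_g\succ0$ satisfy
\begin{equation}\label{eq:hinf}
A^\top P_g+P_gA+Q-P_g\big(BR^{-1}B^\top-g^{-2}\widetilde B\widetilde B^\top\big)P_g\preceq0.
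\end{equation}
Then there is an exponentially stabilizing feedback $u_c=0$, $u_{i_k}=K_k'x(t_k^-)$, with $N$-periodic gains, whose cost (\ref{eq:cost}) under $w=\widetilde Bd$ is at most $\gamma(x_0^\top P_gx_0+g^2\|d\|^2)$ for all $\tau$, $x_0$ and $d\in L^2$. \hfill$\Box$
\end{cor}

The choice $\widetilde B=0$, $P_g=P$ is the LQR problem. In general, an H$_\infty$ level $g$ certified by (\ref{eq:hinf}) becomes $\sqrt\gamma\,g$.

\begin{proof}
Define
$$U(t,x):=\min_{\bar x}\big\{\gamma\bar x^\top P_g\bar x+(x-\bar x)^\top\cW(t)(x-\bar x)\big\}=x^\top\big(cP_g^{-1}+\cW(t)^{-1}\big)^{-1}x,$$
so that $U\leq\gamma x^\top P_gx$. On an interval where $\cW$ is continuous, start $\bar x$ at the minimizer and drive it by $\bar u=-B^\top P_g\bar x$ and the same $w$. By (\ref{eq:hinf}),
$$\tfrac{d}{dt}(\bar x^\top P_g\bar x)+\bar x^\top Q\bar x+|\bar u|^2\leq g^2|d|^2.$$
Together with (\ref{eq:dissipation}), this bounds the increment of $U$ by $\int(\gamma g^2|d|^2-x^\top Qx)$. The matrix $cP_g^{-1}+\cW^{-1}$ has the same jumps as $\cW^{-1}$. Hence (\ref{eq:jump}) holds for $U$ and defines $K_k'$, which we set to zero at idle instants. Also, $U$ does not increase at the multiples of $NT$. Summation gives the cost bound.

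Let $d=0$. An interval of length $NT$ contains $N$ impulses, so observability bounds its cost from below by a fixed multiple of the squared norm of the initial state. As $U$ is uniformly equivalent to $|x|^2$, it contracts by a fixed factor over every such interval.
\end{proof}

\section{Fundamental limitations}\label{sec:limits}

We now show that the factor $\Gamma$ cannot be lowered, however cheap the regular input is.

\begin{thm}\label{thm:converse}
Let $T,b,r_c>0$ and $1<\gamma<\Gamma(b)$. There is a plant with $m=1$, $Q\succ0$ and $\beta T\leq b$ such that every $\cT\in\bT_T$ admits $\tau\geq0$, $x_0\neq0$ and a nonzero $d\in L^2(\tau,\infty)$ with
$$J^\star_\cT(\tau,x_0,0)\geq\gamma\,x_0^\top Px_0,\qquad J^\star_\cT(\tau,0,Bd)\geq\gamma R\|d\|^2.$$
\hfill$\Box$
\end{thm}

For $\widetilde B=BR^{-1/2}$, inequality (\ref{eq:hinf}) is solvable for every $g>1$. The second bound therefore shows that $\sqrt{\Gamma(b)}$ is also the optimal factor for the H$_\infty$ level.

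Rescaling time and the input preserves $\beta T$, $r_c$ and all cost ratios. We assume $T=1$ and $R=1$ in the proofs below.

\subsection{Test functions}

A \emph{bank} is a finite set $\Sigma$ in the open right half-plane that is closed under conjugation. We set $\beta(\Sigma):=2\sum_{\lambda\in\Sigma}\mathrm{Re}\,\lambda$, and let $E(\Sigma)$ be the space of real-valued linear combinations of the functions $e^{-\lambda s}$, $\lambda\in\Sigma$. Given $\cT$ and $\tau$, let
$$S_\tau(F):=\sum_{t_k\geq\tau}F(t_k)^2,$$
and let $\Pi_\tau$ be the orthogonal projection of $L^2(\tau,\infty)$ onto the regular inputs. The next lemma turns a function with small samples into a lower bound on the cost.

\begin{lem}\label{lem:duality}
For any bank $\Sigma$ and $\mu>0$, there is a plant with $m=1$, $Q\succ0$ and $\beta\leq\beta(\Sigma)+\mu^2(1+3\beta(\Sigma))$ with the following property. Given $\cT$, $\tau$, a nonzero $f\in E(\Sigma)$ and $F\in H^1(\tau,\infty)$ with $S_\tau(F)<\infty$, set
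$$\mathcal D:=S_\tau(F)+r_c^{-1}\|\Pi_\tau F\|^2+2\mu^{-2}\|F-f\|_{H^1}^2.$$
\begin{itemize}
\item[(i)] There is $x_0\neq0$ with $x_0^\top Px_0\leq(1+2\mu^2)\|f\|^2$ such that any finite MRI cost $J$ for the data $(\tau,x_0,0)$ satisfies $\|f\|^4\leq\mathcal DJ$.
\item[(ii)] Any finite MRI cost $J$ for the data $(\tau,0,BF)$ satisfies $\|F\|^4\leq\mathcal DJ$.
\end{itemize}
When $u_i=0$, the term $S_\tau(F)$ can be omitted from $\mathcal D$. \hfill$\Box$
\end{lem}

\begin{proof}
Take a real controllable single-input pair $(A_u,B_u)$ with simple spectrum $\Sigma$. Let $H\succ0$ solve $A_uH+HA_u^\top=B_uB_u^\top$. Every $f\in E(\Sigma)$ can be written as $f=B_u^\top p$ with $\dot p=-A_u^\top p$, and then $\|f\|^2=p(\tau)^\top Hp(\tau)$. Choose $\varepsilon_0>0$ such that $\varepsilon_0\|Hp\|^2\leq\mu^2\|f\|^2$ for all such $p$. The plant has state $(x_u,x_s)$ and
$$A=\diag(A_u,-1),\qquad B=\begin{bmatrix}B_u\\ \mu\end{bmatrix},\qquad Q=\diag(\varepsilon_0I,1).$$
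It is controllable because $-1\notin\Sigma$.

From $x_0:=(Hp(\tau),0)$, the input $-f$ produces $x_u=Hp$ and $\|x_s\|\leq\mu\|f\|$. This gives the bound on $x_0^\top Px_0$. For $p(\tau)=H^{-1}B_u$, we have $\|f\|^2=B_u^\top H^{-1}B_u=2\tr A_u=\beta(\Sigma)$. Applying the corresponding input from the state $B$ gives $\|x_s\|^2\leq\mu^2(1+2\beta(\Sigma))$, and hence the bound on $\beta=B^\top PB$.

Now let $y:=(F-f)/\mu$ and $\zeta:=p^\top x_u+yx_s$. Under an MRI input and $w=Bd$, we have $\dot\zeta=F(u+d)+(\dot y-y)x_s$ in the sense of measures. If the cost is finite then $x\in L^2$, so $\zeta$ tends to zero along a sequence of times. Consequently,
$$\zeta(\tau^-)+\int_\tau^\infty Fd=-\sum_{t_k\geq\tau}F(t_k)u_{i_k}-\int_\tau^\infty(\Pi_\tau F)u_c-\int_\tau^\infty(\dot y-y)x_s.$$
By the Cauchy--Schwarz inequality, the square of the right-hand side is at most $\mathcal DJ$. The left-hand side is $\|f\|^2$ in case (i) and $\|F\|^2$ in case (ii).
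\end{proof}

The test functions will start at instants that are not followed by an excess of samples. Given $\rho\in(1,2]$, we call $\tau$ \emph{light} if $\#(\cT\cap(\tau,\tau+s])\leq\rho s$ for all $s>0$. The $j$th sample after a light instant comes at least $j/\rho$ later. Hence, for all $a>0$,
\begin{equation}\label{eq:light}
2a+\sum_{t_k>\tau}2ae^{-2a(t_k-\tau)}\leq\rho+2a.
\end{equation}
The following fact is a form of the rising sun lemma of F.~Riesz.

\begin{lem}\label{lem:sun}
If $\cT\in\bT_1$, the light instants have lower density at least $1-1/\rho$. \hfill$\Box$
\end{lem}

\begin{proof}
Let $\psi(\tau):=\inf_{s\geq\tau}\{\rho s-\#(\cT\cap[0,s])\}$. This function is nondecreasing and $\rho$-Lipschitz, and $\liminf\psi(\tau)/\tau\geq\rho-1$. It is constant near any $\tau\notin\cT$ that is not light. So the light instants in $[0,\tau]$ have measure at least $(\psi(\tau)-\psi(0))/\rho$.
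\end{proof}

To handle the regular input, we use the moving average $M_\eta g(s):=\eta^{-1}\int_s^{s+\eta}g$. For a vector-valued $g$ and a bounded interval $\mathcal I$,
$$\Big|\int_{\mathcal I}(g-M_\eta g)\Big|\leq2\min(|\mathcal I|,\eta)\sup_{s\geq\inf\mathcal I}|g(s)|.$$
If $\Pi$ averages over the intervals $\mathcal I$ of a partition of $(\tau,\infty)$, it follows that
\begin{equation}\label{eq:hold}
\|\Pi g\|\leq\|M_\eta g\|+2\Big(\eta\sum_{\mathcal I}\sup_{s\geq\inf\mathcal I}|g(s)|^2\Big)^{1/2}.
\end{equation}

\begin{lem}\label{lem:base}
For any $\varepsilon>0$ and $\rho\in(1,2]$, there is a bank $\Sigma$ with $\beta(\Sigma)\leq\varepsilon$ such that, at every light instant $\tau$ of every sampling sequence, some $f\in E(\Sigma)$ satisfies $\|f\|=1$, $S_\tau(f)\leq\rho+\varepsilon$ and $\|\Pi_\tau f\|\leq\varepsilon$. \hfill$\Box$
\end{lem}

\begin{proof}
Take $\Sigma=\{a\pm i\omega\}$ with $a=\varepsilon/4$, and let $g(\tau+s):=\sqrt{2a}\,e^{-as}(\cos\omega s,\sin\omega s)$. By (\ref{eq:light}), one of the two components has $S_\tau\leq(\rho+2a)/2$. Their squared norms tend to $1/2$ as $\omega\to\infty$. By (\ref{eq:hold}), $\|\Pi_\tau g\|\leq2/(\omega\eta)+2\sqrt{\eta(\rho+2a)}$. Choose $\eta$ small and then $\omega$ large, and normalize that component.
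\end{proof}

\subsection{Optimality of the factor $\Gamma$}

The key lemma says that a bank with $\beta(\Sigma)\leq\delta$ can reproduce the samples of a given function $F$, using a function of energy at most about $S_\tau(F)/\delta$. This energy lies in a long tail, and at most starting times the sampling sequence collects no more than its average share of it. The proof is in the appendix.

\begin{lem}\label{lem:cancel}
Let $\delta,\varepsilon>0$, $\rho\in(1,2]$ and $L,M\geq1$. There is a bank $\Sigma$ with $\beta(\Sigma)\leq\delta$ such that, for every sampling sequence, all light instants $\tau$ outside a set of upper density at most $\varepsilon$ have the following property. For every $F\in H^1(\tau,\infty)$ that vanishes on $[\tau+L,\infty)$ and has $\|F\|_{H^1}\leq M$, there exist $G\in H^1(\tau,\infty)$ and $g\in E(\Sigma)$ with
\begin{gather}
\|G-g\|_{H^1}+\|\Pi_\tau G\|+\Big|\int_\tau^\infty FG\Big|\leq\varepsilon,\qquad\|G\|^2\leq\frac{S_\tau(F)}{\delta}+\varepsilon,\label{eq:cancel1}\\
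S_\tau(F-\alpha G)\leq(1-\alpha)^2S_\tau(F)+\alpha^2\rho\|G\|^2+\varepsilon\qquad\forall\alpha\in[0,1].\label{eq:cancel2}
\end{gather}
\hfill$\Box$
\end{lem}

\noindent\emph{Proof of Theorem~\ref{thm:converse}:}
Choose $c$ with $\gamma<1/c<\Gamma(b)$. Since $\int_c^1\frac{1-s}{s}ds=h(1/c)<b$, there is a subdivision $1=c_0>c_1>\dots>c_\ell=c$ for which the numbers
$$\delta_j:=(c_{j-1}-c_j)\frac{1-c_j}{c_j}$$
have a sum $b'<b$. Fix $\mu>0$ with $b'+\mu^2(1+3b)<b$ and $(1+2\mu^2)c<1/\gamma$. Let $\varepsilon$ be small and $\rho:=1+\varepsilon$. The constants in $O(\cdot)$ depend only on the subdivision, $\mu$ and $r_c$.

For $j=0,\dots,\ell$, we construct a bank $\Sigma_j$, independent of $\cT$, with $\beta(\Sigma_j)\leq\varepsilon+\delta_1+\dots+\delta_j$. At each light $\tau$ outside a set of upper density at most $j\varepsilon^2$, there will be $f_j\in E(\Sigma_j)$ and $F_j\in H^1(\tau,\infty)$ such that
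\begin{equation}\label{eq:induction}
\begin{gathered}
\|F_j-f_j\|_{H^1}+\|\Pi_\tau F_j\|=O(\varepsilon),\qquad1-O(\varepsilon)\leq\|F_j\|=O(1),\\
S_\tau(F_j)\leq c_j\|F_j\|^2+O(\varepsilon).
\end{gathered}
\end{equation}
Lemma~\ref{lem:base} gives the case $j=0$. Assume (\ref{eq:induction}) at level $j-1$.

The space $E(\Sigma_{j-1})$ is finite-dimensional and translation invariant. Hence $\|f_{j-1}\|_{H^1}$ is bounded, and the $H^1$ norm of $f_{j-1}$ on $(\tau+L-1,\infty)$ is at most $\varepsilon$ for some $L$, both uniformly in $\cT$ and $\tau$. Multiply $F_{j-1}$ by $\min\{1,\max\{0,\tau+L-s\}\}$. This changes it by $O(\varepsilon)$ in $H^1$ and does not increase $S_\tau$, so (\ref{eq:induction}) is preserved. The resulting function $F$ vanishes after $\tau+L$, and $\|F\|_{H^1}\leq M$ with $M$ independent of $\cT$ and $\tau$.

Apply Lemma~\ref{lem:cancel} with parameters $(\delta_j,\varepsilon^2,\rho,L,M)$, and let $\Sigma_j$ be the union of $\Sigma_{j-1}$ and the new bank. Set
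$$\alpha:=1-c_j/c_{j-1},\qquad F_j:=F-\alpha G,\qquad f_j:=f_{j-1}-\alpha g.$$
By (\ref{eq:cancel1}), $\|G\|=O(1)$ and $\|F_j\|^2=\|F\|^2+\alpha^2\|G\|^2+O(\varepsilon)$, and the first line of (\ref{eq:induction}) holds. Using (\ref{eq:cancel2}) and then (\ref{eq:cancel1}),
\begin{align*}
S_\tau(F_j)-c_j\|F_j\|^2
&\leq(1-\alpha)^2S_\tau(F)+\alpha^2(1-c_j)\|G\|^2-c_j\|F\|^2+O(\varepsilon)\\
&\leq\Big((1-\alpha)^2+\frac{\alpha^2(1-c_j)}{\delta_j}\Big)S_\tau(F)-c_j\|F\|^2+O(\varepsilon)\\
&=\frac{c_j}{c_{j-1}}\big(S_\tau(F)-c_{j-1}\|F\|^2\big)+O(\varepsilon)\leq O(\varepsilon).
\end{align*}
This completes the induction.

Take the plant given by Lemma~\ref{lem:duality} for $\Sigma_\ell$ and $\mu$. It has $\beta\leq b$ if $\varepsilon$ is small. Also $\ell\varepsilon^2<1-1/\rho$ for small $\varepsilon$, so by Lemma~\ref{lem:sun} every $\cT\in\bT_1$ has an instant at which (\ref{eq:induction}) holds with $j=\ell$. At that instant, $\mathcal D\leq(c+O(\varepsilon))\|F_\ell\|^2$ and $\|f_\ell\|=(1+O(\varepsilon))\|F_\ell\|$. Since $(1+2\mu^2)c<1/\gamma$, Lemma~\ref{lem:duality} gives both inequalities of the theorem, with $d=F_\ell$, once $\varepsilon$ is small enough. \hfill$\blacksquare$

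\subsection{Held inputs and uniform sampling}

Theorem~\ref{thm:emulation} uses impulses and nonuniform instants. Neither can be given up, even if the uniform period is tuned to the plant above a fixed minimum.

\begin{prop}\label{prop:necessary}
Let $T,T_0,b,r_c>0$ and $\gamma>1$. Each of the following holds for some single-input plant with $\beta T\leq b$.
\begin{itemize}
\item[(i)] If $u_i=0$ is imposed, then $\pr_0(\cT)\geq\gamma$ for all $\cT\in\bT_T$.
\item[(ii)] With MRI inputs, $\pr_0(\{kT'\}_{k\geq0})\geq\gamma$ for all $T'\geq T_0$. \hfill$\Box$
\end{itemize}
\end{prop}

\begin{proof}
We apply Lemma~\ref{lem:duality} with $F=f$, $\beta(\Sigma)\leq b/2$ and a fixed small $\mu$. For (i), Lemmas~\ref{lem:sun} and~\ref{lem:base} give $\|f\|=1$ and $\mathcal D\leq\varepsilon^2/r_c$, with $\varepsilon$ arbitrarily small.

For (ii), let $q$ be a large integer, $a:=b/(16q)$ and $\eta:=2\pi/(T_0q^2)$. Let $\Sigma$ consist of the numbers $a\pm i(q+j\eta)$ with $j\in\{0,1,\dots,q\}\cup\{2q,3q,\dots,q^2\}$. The differences of these indices cover $\{0,\dots,q^2\}$. For $T'\geq T_0$, some multiple of $2\pi/T'$ lies in $[\pi/T_0,2\pi/T_0]$. It is within $\eta$ of the difference of two positive frequencies $\omega,\omega'$ of the bank. Take $\tau=0$ and $f(s):=\sqrt{2a}\,e^{-as}(\cos\omega s-\cos\omega's)$. Then
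$$|f(kT')|\leq\sqrt{2a}\,\eta kT'e^{-akT'},\qquad\Big|\int_{kT'}^{(k+1)T'}f\Big|\leq\frac{4\sqrt{2a}}{q}e^{-akT'}.$$
As $q\to\infty$ we get $\|f\|\to1$, $S_0(f)=O(\eta^2/a^2)=O(q^{-2})$ and $\|\Pi_0f\|^2=O(q^{-2})$, uniformly in $T'\geq T_0$. Hence $\mathcal D\to0$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Lossless structures}

Let $A=-A^\top$, $m=1$, $R=1$ and $Q=k^2BB^\top$, with $(A,B)$ controllable and $k>0$. Then $P=kI$ and $\beta=k|B|^2$. By (\ref{eq:rate}), a mean rate of $5.18\,k|B|^2$ suffices for a price of at most $2$, and a mean rate of $228\,k|B|^2$ suffices for a price of at most $1.1$. For a given $|B|$, these rates depend neither on the number of modes nor on their frequencies.

\subsection{The oscillator of \cite{DLP}}

For
$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$
the period $T=2\pi$ is shown in \cite{DLP} to be pathological even with MRI inputs. Indeed, the first state component takes the same value at all sampling instants. With the weights above, uniform sampling therefore has an infinite price. For $k=0.03$, however, $\beta T<0.189<h(2)$. Theorem~\ref{thm:emulation} then gives a pattern with the same mean period and a price of at most $2$.

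\section{Conclusion}\label{sec:conclusion}

For offline sampling sequences and impulses weighted by $R/T$, the worst-case price of sampling is $\Gamma(\beta T)$. A threshold rule on a Riccati flow gives any larger factor using impulses only, and adding a held input does not improve the worst case.

The statement is a minimax one. The plants that approach the bound are unstable and of high dimension, and a given plant may have a much smaller price. The pattern length $N$ and the smallest gap between impulses depend on the plant. The optimal price under a prescribed dwell time, or under the positivity constraint of drug delivery, remains to be determined.

\section*{Appendix: Proof of Lemma~\ref{lem:cancel}}

We choose, in this order, a small $\eta\in(0,1)$, a kernel $\kappa$, a large integer $q$, and a large number $\nu$ of frequencies. The constants in $O(\cdot)$ depend only on $\delta$, $L$ and $M$. Terms $o(1)$ tend to zero as $\nu\to\infty$ with the other parameters fixed, uniformly in the sampling sequence, the instants and the functions $F$.

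\emph{Step 1: local interpolation.} Approximate the Cauchy density in $L^1$ by a smooth, even, compactly supported probability density whose characteristic function $\kappa_0$ satisfies $|\kappa_0(s)-e^{-|s|}|\leq\eta$. Let $\kappa(s):=\kappa_0(\Omega s)$, with $\Omega\geq\eta^{-2}$ so large that
\begin{equation}\label{eq:kernel}
\|\kappa\|_{L^1(\R)}\leq\eta^2,\qquad|\kappa(s)|\leq\eta/|s|\quad\text{for }|s|\geq1.
\end{equation}

Let $\tau$ be light and $F$ be as in the lemma. Let $s_1<\dots<s_l$ be the sampling instants in $[\tau,\tau+L+1]$, so that $l=O(1)$. With $s_0=-\infty$ and $s_{l+1}=\infty$, put
$$\lambda_j:=\frac12\tanh\frac{\Omega(s_j-s_{j-1})}2+\frac12\tanh\frac{\Omega(s_{j+1}-s_j)}2\in(0,1].$$
Then $\sum_j\lambda_je^{-\Omega|s_i-s_j|}=1$ for every $i$. To see this, take the continuous decaying function that equals $1$ at the $s_j$ and solves $\ddot z=\Omega^2z$ elsewhere. Its derivative jumps by $-2\Omega\lambda_j$ at $s_j$, so it equals $\sum_j\lambda_je^{-\Omega|s-s_j|}$.

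Define
$$v_j:=\lambda_jF(s_j),\qquad y(s):=\sum_jv_j\kappa(s-s_j),\qquad\sigma^2:=\sum_{i,j}v_iv_j\kappa(s_i-s_j)\geq0.$$
We have $|F|\leq M$ and $|F(s)-F(s')|\leq M|s-s'|^{1/2}$, while $\sqrt s\,e^{-\Omega s}\leq\eta$ for $s\geq0$. It follows that $\sum_j|v_j|=O(1)$ and $y(s_i)-F(s_i)=O(\eta)$. Only points of $[\tau,\tau+L]$ have $v_j\neq0$. If the $i$th sample after $\tau$ lies beyond $\tau+L+1$, then $y=O(\eta/i)$ there, by lightness and (\ref{eq:kernel}). Finally, $\sigma^2=\sum_j\lambda_jF(s_j)y(s_j)$. We obtain
\begin{equation}\label{eq:local}
S_\tau(y-F)=O(\eta^2),\qquad\|y\|_{L^2(\R)}=O(\eta),\qquad\sigma^2\leq S_\tau(F)+O(\eta)=O(1).
\end{equation}

\emph{Step 2: the frequencies.} Given $\omega_1,\dots,\omega_\nu\in\R$, let $a:=\delta/(4\nu)$ and $\Sigma:=\{a\pm i\omega_j\}$, so that $\beta(\Sigma)\leq\delta$. Define
$$\xi(s):=\sqrt{\frac2\nu}\sum_{j=1}^\nu\big(\cos\omega_js-\kappa(s)\big),\qquad\langle\Phi\rangle:=\int_0^\infty2ae^{-2as}\Phi(s)\,ds.$$
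Let $\Xi$ be the centered stationary Gaussian process with covariance $\kappa$. We claim that the frequencies can be chosen, along a sequence $\nu\to\infty$, so that
\begin{equation}\label{eq:gauss}
\langle\xi^4+\dot\xi^4\rangle\leq C_\kappa,\qquad
\Big\langle\prod_{j=1}^k\xi(\cdot-u_j)\Big\rangle\longrightarrow\mathbb E\prod_{j=1}^k\Xi(u_j)\quad(k=2,4),
\end{equation}
locally uniformly in $(u_j)$, where $C_\kappa$ depends only on $\kappa$. This is a central limit property of Salem--Zygmund type \cite{SZ}, which we prove directly.

Draw the $\omega_j$ independently with characteristic function $\kappa$. Then $\xi(s)$ and $\dot\xi(s)$ are normalized sums of bounded, centered, independent variables. Their moments are bounded uniformly in $s$ and $\nu$, and their joint cumulants of order at least three tend to zero. Moreover,
$$\mathbb E\,\xi(s)\xi(s')=\kappa(s-s')+\kappa(s+s')-2\kappa(s)\kappa(s').$$
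For distinct $z,z'>0$, the joint moments of $(\xi(\frac z{2a}-u_j))_j$ and $(\xi(\frac{z'}{2a}-u_j))_j$ therefore converge to those of two independent copies of $(\Xi(u_j))_j$. Substituting $s=z/(2a)$ and using dominated convergence, we obtain the limit in (\ref{eq:gauss}) in mean square for each fixed $(u_j)$.

For a suitable $C_\kappa$, the bound in (\ref{eq:gauss}) holds with probability at least $1/2$ by Markov's inequality. A diagonal selection then gives deterministic frequencies that satisfy the bound, and the limit at all rational $(u_j)$. Since $\xi$ is even,
\begin{equation}\label{eq:shift}
\langle(\xi^4+\dot\xi^4)(\cdot-u)\rangle\leq2e^{2a|u|}C_\kappa.
\end{equation}
By H\"older's inequality, the averages in (\ref{eq:gauss}) are thus locally Lipschitz in $(u_j)$, uniformly in $\nu$. The claim follows.

\emph{Step 3: reduction to $q$ instants.} Call a light instant \emph{bad} if the conclusion of the lemma fails there for some $F$. Let $L':=q(L+1)/\varepsilon$. We show that no sampling sequence has bad instants $\tau_1<\dots<\tau_q$ with gaps at least $L+1$ and $\tau_q-\tau_1\leq L'$. This suffices, because the bad instants in any interval of length $L'$ can then be covered by $q$ intervals of length $L+1$.

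Suppose that such instants exist, and translate time so that $\tau_1=0$. Let $F_r$ witness that $\tau_r$ is bad, and let $s_{r,j}$, $v_{r,j}$, $y_r$, $\sigma_r$ be given by Step~1. Define
$$X_r(s):=\sum_jv_{r,j}\,\xi(s-s_{r,j}),\qquad g_r(s):=e^{-as}\big(y_r(s)+\sqrt{2a/\delta}\,X_r(s)\big).$$
Since $2a/\delta=1/(2\nu)$, we have $g_r=e^{-as}\nu^{-1}\sum_{i,j}v_{r,j}\cos\omega_i(s-s_{r,j})$, which belongs to $E(\Sigma)$.

\emph{Step 4: flattening the tails.} Equip $\R^q$ with the norm $|X|_q^2:=q^{-1}\sum_rX_r^2$, and let $\bar\sigma^2:=q^{-1}\sum_r\sigma_r^2$. Set
$$\sigma_{rr'}:=\sum_{i,j}v_{r,i}v_{r',j}\kappa(s_{r,i}-s_{r',j}).$$
For $r\neq r'$, the points with nonzero coefficients are at least $|r-r'|$ apart, so $\sigma_{rr'}=O(1/|r-r'|)$. By (\ref{eq:gauss}) and the formula for Gaussian fourth moments,
\begin{equation}\label{eq:variance}
\langle X_r^2\rangle=\sigma_r^2+o(1),\qquad
\big\langle(|X|_q^2-\bar\sigma^2)^2\big\rangle=\frac2{q^2}\sum_{r,r'}\sigma_{rr'}^2+o(1)=O(1/q)+o(1).
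\end{equation}
By (\ref{eq:shift}), we also have $\langle|X|_q^4+|\dot X|_q^4\rangle=O(C_\kappa)$ for large $\nu$.

Let $\widetilde X(s)$ be the projection of $X(s)$ onto the ball $\{|\cdot|_q^2\leq\bar\sigma^2+\eta\}$. The difference $X-\widetilde X$ is a $1$-Lipschitz function of $X$. It vanishes outside the set $\mathcal E:=\{|X|_q^2>\bar\sigma^2+\eta\}$, and (\ref{eq:variance}) gives $\langle\mathbf1_{\mathcal E}\rangle\leq\eta^{-2}(O(1/q)+o(1))$. If $q$ is large and then $\nu$ is large, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:clip}
\Big\langle|X-\widetilde X|_q^2+\Big|\frac d{ds}(X-\widetilde X)\Big|_q^2\Big\rangle\leq\big\langle\mathbf1_{\mathcal E}(|X|_q^2+|\dot X|_q^2)\big\rangle\leq\eta^2.
\end{equation}

Define $Z_r:=\sqrt{2a/\delta}\,e^{-as}\widetilde X_r$ and $G_r:=e^{-as}y_r+Z_r$. The projection gives, at every $s\geq0$,
\begin{equation}\label{eq:pointwise}
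\frac1q\sum_rZ_r(s)^2\leq2ae^{-2as}\,\frac{\bar\sigma^2+\eta}\delta.
\end{equation}
In particular, $\sup|Z_r|=o(1)$. Wherever the samples are placed, (\ref{eq:light}) and (\ref{eq:pointwise}) show that, for large $\nu$,
\begin{equation}\label{eq:samples}
\frac1q\sum_rS_0(Z_r)\leq\frac{\rho\bar\sigma^2}\delta+O(\eta).
\end{equation}

\emph{Step 5: selecting one instant.} Let $\Pi$ average over the intervals into which $\cT\cup\{\tau_1,\dots,\tau_q\}$ divides $(0,\infty)$. With norms on $(0,\infty)$, set
$$e_r:=\|G_r-g_r\|_{H^1}^2+\|\Pi Z_r\|^2.$$
By (\ref{eq:gauss}) and (\ref{eq:kernel}),
$$\big\|M_\eta(\sqrt{2a}\,e^{-as}X_r)\big\|^2=\frac1{\eta^2}\sum_{i,j}v_{r,i}v_{r,j}\int_0^\eta\!\!\int_0^\eta\kappa(u-u'-s_{r,i}+s_{r,j})\,du\,du'+o(1)=O(\eta)$$
for large $\nu$. Since $M_\eta$ is a contraction, (\ref{eq:clip}) gives $q^{-1}\sum_r\|M_\eta Z_r\|^2=O(\eta)$. Apply (\ref{eq:hold}) to the vector $Z$. The sum of suprema there is $O(1)$, by (\ref{eq:light}), (\ref{eq:pointwise}) and $aq=o(1)$. Using (\ref{eq:clip}) again for $G_r-g_r$, we find $q^{-1}\sum_re_r=O(\eta)$.

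Together with (\ref{eq:samples}), this gives an index $r$ such that
$$S_0(Z_r)-\rho\sigma_r^2/\delta+\eta^{-1/2}e_r\leq O(\eta^{1/2}).$$
As $S_0(Z_r)\geq0$, $e_r\geq0$ and $\sigma_r=O(1)$, we deduce
\begin{equation}\label{eq:selected}
S_0(Z_r)\leq\rho\sigma_r^2/\delta+O(\eta^{1/2}),\qquad e_r=O(\eta^{1/2}).
\end{equation}

We check the conclusion of the lemma at $\tau_r$, with norms now taken on $(\tau_r,\infty)$. We have $\|G_r-g_r\|_{H^1}\leq\sqrt{e_r}$ and $\|\Pi_{\tau_r}G_r\|\leq\|y_r\|+\sqrt{e_r}$. Since $\sup|Z_r|=o(1)$, we have $\int F_rG_r=O(\eta)+o(1)$, and the energy of $Z_r$ on $(0,\tau_r)$ is $o(1)$. Hence (\ref{eq:local}), (\ref{eq:variance}) and (\ref{eq:selected}) give
$$\|G_r\|^2=\sigma_r^2/\delta+O(\eta^{1/4})\leq S_{\tau_r}(F_r)/\delta+O(\eta^{1/4}).$$
Finally, write
$$F_r-\alpha G_r=(1-\alpha)F_r-\alpha Z_r+\alpha(1-e^{-as})F_r+\alpha e^{-as}(F_r-y_r).$$
On the samples $t_k\geq\tau_r$, the last two terms have $\ell^2$ norms $o(1)$ and $O(\eta)$. The first two have $\ell^2$ norms $O(1)$ and inner product $o(1)$. Therefore, for all $\alpha\in[0,1]$,
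\begin{align*}
S_{\tau_r}(F_r-\alpha G_r)&\leq(1-\alpha)^2S_{\tau_r}(F_r)+\alpha^2S_0(Z_r)+O(\eta)\\
&\leq(1-\alpha)^2S_{\tau_r}(F_r)+\alpha^2\rho\|G_r\|^2+O(\eta^{1/4}).
\end{align*}
If $\eta$ was chosen small enough in terms of $\varepsilon$, $\delta$, $L$ and $M$, then $G_r$ and $g_r$ satisfy (\ref{eq:cancel1}) and (\ref{eq:cancel2}). This contradicts the choice of $F_r$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{DLP} J. Daafouz, J. Loh\'eac, and R. Postoyan, ``Mixed regular and impulsive sampled-data LQR,'' arXiv:2409.01896, 2024.
\bibitem{CF} T. Chen and B. A. Francis, \emph{Optimal Sampled-Data Control Systems}. Springer, 1995.
\bibitem{Kreisselmeier} G. Kreisselmeier, ``On sampling without loss of observability/controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~44, 1999.
\bibitem{ParkSahai} S. Y. Park and A. Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' arXiv:1308.6107, 2013.
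\bibitem{BourdinTrelat} L. Bourdin and E. Tr\'elat, ``Linear-quadratic optimal sampled-data control problems: Convergence result and Riccati theory,'' arXiv:1604.06350, 2016.
\bibitem{Bini} E. Bini and G. M. Buttazzo, ``The optimal sampling pattern for linear control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{Mirkin} L. Mirkin, ``Intermittent redesign of analog controllers via the Youla parameter,'' arXiv:1510.00184, 2015.
\bibitem{Antunes} D. J. Antunes and J. P. Hespanha, ``Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control,'' arXiv:2310.17031, 2023.
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, ``Twice-Ramanujan sparsifiers,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{Siami} M. Siami, A. Olshevsky, and A. Jadbabaie, ``Deterministic and randomized actuator scheduling with guaranteed performance bounds,'' arXiv:1805.00606, 2018.
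\bibitem{CMP} M. B. Cohen, C. Musco, and J. Pachocki, ``Online row sampling,'' arXiv:1604.05448, 2016.
\bibitem{BP} J.-P. Bouchaud and M. Potters, ``Financial applications of random matrix theory: A short review,'' arXiv:0910.1205, 2009.
\bibitem{SZ} R. Salem and A. Zygmund, ``Some properties of trigonometric series whose terms have random signs,'' \emph{Acta Math.}, vol.~91, 1954.
\end{thebibliography}

\end{document}
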